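# Sup-Norm Contraction of Bayesian Deep Networks for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior distributions of deep neural networks contract at near-minimax rates in $L^2$, a loss that can miss a large error on a small set. We prove near-minimax contraction in the supremum norm, which to our knowledge was open for deep network priors. We take dense networks of fixed width and random depth with independent weights, for example Gaussian ones, and condition them to be uniformly close to a Hölder ball. For smoothness $\beta\le1$ and every design, the untempered posterior attains the optimal local rate at all points simultaneously, up to a logarithm. For $\beta=1$ and data on an unknown $d$-dimensional manifold, this gives the exact minimax rate $(\log n/n)^{1/(2+d)}$, and norm-constrained layers make the conditioning unnecessary. For every $\beta>0$ and regular designs in $[0,1]^D$, the rate is $(\log^4n/n)^{\beta/(2\beta+D)}$, and an empirical Bayes choice of one scalar adapts to unknown smoothness. The proofs replace tests by a bound on the posterior mass of any set of networks that can be repaired by appending a few layers.

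## 1 Introduction

Bayesian neural networks are a standard way to attach uncertainty to the predictions of deep models. They matter most when individual predictions matter, or when test inputs come from a region with little training data. Both uses call for a posterior that is accurate at every input.

The available theory gives accuracy on average. Deep network posteriors contract at near-minimax rates in $L^2$ (Polson and Ročková, 2018; Lee and Lee, 2022; Kong and Kim, 2024; Castillo and Egels, 2024). These results rest on prior mass and testing arguments (Ghosal et al., 2000), which compare the whole network with the whole regression function. An error confined to a small ball barely registers in that comparison. Even if the error is known to be $\beta$-smooth, interpolation turns an $L^2$ rate $\delta$ into the polynomially slower uniform rate $\delta^{2\beta/(2\beta+D)}$.

Optimal sup-norm contraction is known for priors built from wavelets, splines and trees, where each parameter acts on a known part of the domain. A weight in a dense network acts everywhere, so those proofs do not transfer.

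We use a different property of deep networks: a local error can be removed by appending layers. The prior cost of these layers is polylogarithmic, however large the original network is. We show that the likelihood gain exceeds this cost whenever the network is approximately smooth and its error is well above the optimal local rate.

| Method | Model | Loss | Rate | Remark |
|---|---|---|---|---|
| Posterior (Polson and Ročková, 2018, and later work) | deep network | $L^2$ | $\tilde O(n^{-\beta/(2\beta+D)})$ | no uniform control |
| Posterior (Yoo and Ghosal, 2016) | splines | sup | $(\log n/n)^{\beta/(2\beta+D)}$ | linear model |
| Adversarial training (Imaizumi, 2023) | deep network | sup | $\tilde O(n^{-\beta/(2\beta+D)})$ | needs a pilot estimator with this rate |
| Least squares (arXiv:2612.09358) | Lipschitz ball | sup | $n^{-1/(2D)}$ for $D\ge3$ | suboptimal |
| Posterior (Corollary 8) | deep network | sup | $(\log n/n)^{1/(2+d)}$ | $\beta=1$, unknown manifold |
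| Posterior (Theorem 9) | deep network | sup | $(\log^4 n/n)^{\beta/(2\beta+D)}$ | all $\beta>0$ |

*Table 1: Rates for regression with smoothness $\beta$, ambient dimension $D$ and intrinsic dimension $d$.*

The paper makes three contributions.

1. We bound the posterior mass of a set of networks by comparing the depth of a repair with its gain (Proposition 5). The bound uses neither tempering nor the entropy of the network class.
2. For $\beta\le1$ we obtain local rates at all points, with no assumption on the design (Theorem 6). For $\beta=1$ this covers a prior with independent layers and no conditioning.
3. For every $\beta>0$ we prove a sup-norm oracle inequality (Theorem 9) and deduce adaptive rates (Corollary 10).

### 1.1 Related Work

**Sup-norm posterior contraction.** Giné and Nickl (2011), Castillo (2014) and Yoo and Ghosal (2016) treat priors based on series expansions. Hoffmann et al. (2015), Castillo and Ročková (2021) and Ročková and Rousseau (2024) obtain adaptive or spatially adaptive rates for wavelet and tree priors. Hoffmann et al. also explain the limits of testing and compare bad parameters with better ones on a finite sieve. Our comparison is in that spirit, but it is made between two mixtures and needs no uniform control of likelihood ratios.

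**Local rates for least squares.** Schmidt-Hieber and Zamolodtchikov (2024) use a local perturbation to prove optimal local rates for Lipschitz least squares in dimension one, under a doubling design. Our cone repair is a perturbation of this kind. The preprint arXiv:2612.09358 shows that Lipschitz least squares is sup-norm optimal for $D\le2$ and suboptimal for $D\ge3$. Imaizumi (2023) obtains uniform rates for networks trained on the output of a pilot estimator.

**Restricted and corrected networks.** Finocchio and Schmidt-Hieber (2023) condition the layers of a deep Gaussian process to lie near Hölder balls. Xu et al. (2024) restrict networks to be approximately Lipschitz and show that a contraction factor preserves this property under repeated refitting. Definition 1 and Lemma 2 are versions of their condition and their observation. Błasiok et al. (2024) append a small correcting network to derive multicalibration from population loss minimization.

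### 1.2 Notation

We write $\mathcal X=[0,1]^D$, $|x|$ for the maximum norm of a point, $\|x\|_2$ for its Euclidean norm, and $\|f\|_\infty$ for the supremum over $\mathcal X$. For a multi-index $\nu$, $|\nu|$ is its order. Given design points $x_1,\dots,x_n$, with $n\ge3$, let
$$\langle f,g\rangle=\sum_{i=1}^n f(x_i)g(x_i),\qquad N(x,r)=\#\{i:|x_i-x|\le r\}.$$
Constants $C,c>0$ may change from line to line. They depend on $D$, $\beta$ and the quantities $B,w,p$ of Section 2.3. Any further dependence is stated.

### 1.3 Roadmap

Section 2 gives the model and Section 3 defines the priors. Section 4 states the results, and Section 5 discusses their limits. The longer proofs are in the appendices.

## 2 Background

### 2.1 Nonparametric Regression

We observe $Y_i=f_0(x_i)+\xi_i$ for $i=1,\dots,n$, where $f_0$ is continuous and the $\xi_i$ are independent $N(0,1)$ variables. The points $x_i\in\mathcal X$ are fixed unless stated otherwise. The posterior of a prior $\Pi$ is
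$$\Pi(\mathcal A\mid Y)=\frac{\int_{\mathcal A}\exp\{-\frac12\sum_i(Y_i-f(x_i))^2\}\,d\Pi(f)}{\int\exp\{-\frac12\sum_i(Y_i-f(x_i))^2\}\,d\Pi(f)}.$$
Expectations are taken under $f_0$.

### 2.2 Hölder Smoothness

Write $\beta=q+\alpha$ with $q$ an integer and $\alpha\in(0,1]$. For $g\in C^q(\mathcal X)$, let
$$[g]_\beta=\max_{|\nu|=q}\ \sup_{x\ne y}\frac{|\partial^\nu g(x)-\partial^\nu g(y)|}{|x-y|^\alpha},\qquad \mathcal H(\beta,L)=\{g:[g]_\beta\le L\}.$$

### 2.3 Bayesian Deep Networks

Let $\sigma(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$ be the clipped ReLU, applied entrywise. A network of width $w$, depth $T$ and output bound $B\ge1$ computes
$$u_0=0,\qquad u_t=\sigma(W_tu_{t-1}+V_tx+b_t)\in[0,1]^w,\qquad f(x)=B\,(2[u_T]_1-1).\tag{1}$$
This is a ReLU network whose input is available at every layer. The width is fixed and at least a sufficiently large absolute constant.

Under the *base prior* $\pi$, the depth equals $t\ge1$ with probability $2^{-t}$. All entries of all $W_t,V_t,b_t$ are independent with a continuous, everywhere positive density $p$, such as the standard Gaussian. A finite sequence of layers is called a *block*.

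## 3 Smoothness-Restricted Network Priors

A network can have a tall spike between two design points, and the likelihood cannot see it. We exclude such spikes in either of two ways.

### 3.1 Restriction by Conditioning

**Definition 1 (Approximate smoothness).** For $\beta>0$, $L\ge1$ and $\epsilon\in[1/n,1]$, let $\mathcal F=\mathcal F(\beta,L,\epsilon)$ be the set of continuous $f$ with $\|f\|_\infty\le B$ such that $\|f-g\|_\infty\le\epsilon$ for some $g\in\mathcal H(\beta,L)$.

For $\beta\le1$, the last requirement is equivalent to the approximate Lipschitz condition $|f(x)-f(y)|\le L|x-y|^\beta+2\epsilon$. The tolerance is indispensable for $\beta>1$, because a differentiable ReLU network is affine.

The set $\mathcal F$ is closed, by the Arzelà–Ascoli theorem. It contains all networks that are uniformly close to zero, so $\pi(\mathcal F)>0$. Our first prior is
$$\Pi_{\beta,L,\epsilon}=\pi(\,\cdot\mid f\in\mathcal F).$$

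Random weights never implement a prescribed computation exactly. A slight contraction absorbs the resulting error.

**Lemma 2.** *Let $f\in\mathcal F$ and $\eta\in(0,1)$. Every network $f'$ with $\|f'-(1-\eta)f\|_\infty\le\eta\epsilon$ belongs to $\mathcal F$.*

*Proof.* Let $g\in\mathcal H(\beta,L)$ be within $\epsilon$ of $f$. Then $(1-\eta)g\in\mathcal H(\beta,L)$, and its distance from $f'$ is at most $(1-\eta)\epsilon+\eta\epsilon=\epsilon$. ∎

### 3.2 Restriction by Architecture

For $\beta=1$ we can instead use the norm-constrained layers of Anil et al. (2019). Let $w\ge4$ be even, and let $\mathrm{sort}$ replace each pair of coordinates $(1,2),(3,4),\dots$ by its maximum and minimum. Replace the recursion in (1) by
$$u_t=\sigma\big(\mathrm{sort}(W_tu_{t-1}+\tfrac{L}{2B}V_tx+b_t)\big).$$
Draw the rows of $(W_t,V_t)$ independently and uniformly from the unit $\ell^1$ ball of $\mathbb R^{w+D}$. Draw the depth and the biases as before, and call the resulting prior $\Pi^{\rm Lip}_L$.

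By induction, each coordinate of $u_t$ is $L/(2B)$-Lipschitz in $x$. Hence $\mathcal F(1,L,1/n)$ has prior probability one. For this prior we always take $\beta=1$ and $\epsilon=1/n$, and $\pi$ denotes $\Pi^{\rm Lip}_L$ itself.

## 4 Main Results

Throughout, $\|f_0\|_\infty\le B$ and $\Pi$ is one of the two priors of Section 3. We first derive a general posterior bound and then apply it to two repairs.

### 4.1 Posterior Bounds by Local Repair

For $v,y\in\mathbb R^n$, put $\Lambda_v(y)=\exp(v^\top y-\|v\|_2^2/2)$. The likelihood ratio of $f$ to $f_0$ is $\Lambda_{f-f_0}(\xi)$, where functions are identified with their values on the design.

**Lemma 3 (Comparison of mixtures).** *Let $\mu$ be a finite nonzero measure, and let $e_\omega,e'_\omega\in\mathbb R^n$ be bounded and measurable in $\omega$. Suppose that $(e_\omega-e'_\omega)^\top e'_{\tilde\omega}\ge G$ for all $\omega,\tilde\omega$. Then*
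$$\mathbb E\,\frac{\int\Lambda_{e_\omega}(\xi)\,d\mu(\omega)}{\int\Lambda_{e'_\omega}(\xi)\,d\mu(\omega)}\le \exp(-G).$$

*Proof.* Let $Z(y)=\int\Lambda_{e'_{\tilde\omega}}(y)\,d\mu(\tilde\omega)$. The hypothesis gives $Z(y+e_\omega-e'_\omega)\ge \exp(G)Z(y)$ for every $y$ and $\omega$. Shifting the Gaussian vector twice yields
$$\mathbb E\frac{\Lambda_{e_\omega}(\xi)}{Z(\xi)}=\mathbb E\frac1{Z(\xi+e_\omega)}\le \exp(-G)\,\mathbb E\frac1{Z(\xi+e'_\omega)}=\exp(-G)\,\mathbb E\frac{\Lambda_{e'_\omega}(\xi)}{Z(\xi)}.$$
Now integrate over $\omega$. The last ratio integrates to one. ∎

**Definition 4 (Repair).** Let $\mathcal A\subseteq\mathcal F$ be measurable and let $\eta=1/(8B^2n)$. A map $\mathcal R:\mathcal A\to\mathcal F$ is a *repair of depth $k$* if there is a single block of $k$ layers with the following property. Appended to any network that computes some $f\in\mathcal A$, the block produces a function uniformly within $\eta\epsilon/2$ of $(1-\eta)\mathcal Rf$. Its parameters must lie in the support of the layer distribution and be bounded by a constant.

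**Proposition 5 (Repair bound).** *If $\mathcal A$ has a repair $\mathcal R$ of depth $k$, then*
$$\mathbb E\,\Pi(\mathcal A\mid Y)\le\exp\{Ck(k+\log n)-G\},\qquad G=\inf_{f,\tilde f\in\mathcal A}\langle f-\mathcal Rf,\ \mathcal R\tilde f-f_0\rangle .$$
*Here $C$ also depends on the bound on the block's parameters and, for $\Pi^{\rm Lip}_L$, on $L$.*

Appendix A contains the proof. The gain $G$ is large when the part removed from one network is aligned with the error left in every other network of $\mathcal A$. Our repairs will therefore remove only part of the error.

### 4.2 Contraction under Arbitrary Designs

Let $\beta\le1$. Put $\ell_n=\log n$ if $\beta=1$ and $\ell_n=\log^2n$ otherwise. Define the local rate
$$\rho_n(x)=\inf_{r>0}\Big\{r^\beta+\sqrt{\ell_n/N(x,r)}\Big\}.\tag{2}$$

**Theorem 6 (Local contraction).** *Let $\beta\le1$ and $[f_0]_\beta\le(1-\kappa)L$ for some $\kappa\in(0,1)$. Let $\Pi$ be $\Pi_{\beta,L,\epsilon}$ or, when $\beta=1$, $\Pi_L^{\rm Lip}$. Then, for every design,*
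$$\mathbb E\,\Pi\Big(\,|f(x)-f_0(x)|>C(\rho_n(x)+\epsilon)\text{ for some }x\in\mathcal X\ \Big|\ Y\Big)\le n^{-2}.$$
*The constant $C$ also depends on $L$ and $\kappa$.*

The proof is in Appendix B. Since all functions are bounded, the posterior mean obeys a bound of the same order with probability at least $1-1/n$. The bound can also be integrated against any test distribution $Q$. It controls the squared error under covariate shift by $C\int(\rho_n+\epsilon)^2dQ$, for all $Q$ at once.

**Remark 7.** The rate (2) is optimal up to the factor $\sqrt{\ell_n}$ at every point of every design. Let $\rho$ be the value of (2) with $\ell_n$ replaced by $1$, and let $r=(\rho/2)^{1/\beta}$. Then $N(x,r)\le4/\rho^2$. The bump $g=c(r^\beta-|\cdot-x|^\beta)_+$ has height $c\rho/2$ and satisfies $\langle g,g\rangle\le c^2$. Le Cam's two-point bound, applied to $g$ and $0$, shows that an error of order $\rho$ at $x$ is unavoidable.

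We next specialize to data of low intrinsic dimension.

**Assumption 1 (Intrinsic dimension).** The $x_i$ are i.i.d. and independent of the noise. There are a set $\mathcal S\subseteq\mathcal X$ and constants $c_0,d>0$ such that $\mathbb P(|x_1-x|\le r)\ge c_0r^d$ for all $x\in\mathcal S$ and $r\in(0,1]$.

This holds for a density bounded below on a compact smooth $d$-dimensional manifold $\mathcal S$.

**Corollary 8 (Manifold rate).** *Suppose that Assumption 1 and the hypotheses of Theorem 6 hold, and that $\epsilon\le(\ell_n/n)^{\beta/(2\beta+d)}$. For large $n$, with $C$ depending also on $L,\kappa,c_0,d$,*
$$\mathbb E\,\Pi\Big(\sup_{x\in\mathcal S}|f(x)-f_0(x)|>C(\ell_n/n)^{\frac{\beta}{2\beta+d}}\ \Big|\ Y\Big)\le2n^{-2}.$$

*Proof.* Let $r=(\ell_n/n)^{1/(2\beta+d)}$. A maximal $r/2$-separated subset of $\mathcal S$ has at most $Cr^{-d}$ points. By Chernoff's bound, each has at least $cnr^d$ design points within distance $r/2$, except on an event of probability at most $Cr^{-d}\exp(-cnr^d)\le n^{-2}$. Off that event, $N(x,r)\ge cnr^d$ for all $x\in\mathcal S$, so $\rho_n\le Cr^\beta$ on $\mathcal S$. Apply Theorem 6 conditionally on the design. ∎

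The choice $\epsilon=1/n$ is always allowed, so the prior needs no knowledge of $\mathcal S$ or $d$.

### 4.3 Contraction under Higher Smoothness

For general $\beta$ we require the design to fill the cube.

**Assumption 2 (Regular design).** There is $c_0\in(0,1)$ such that $c_0nr^D\le N(x,r)\le nr^D/c_0$ for all $x\in\mathcal X$ and $(\log^2n/n)^{1/D}\le r\le1$.

This holds with probability tending to one for samples from a density bounded above and below.

**Theorem 9 (Sup-norm oracle inequality).** *Let $\beta>0$ and suppose that Assumption 2 holds. There is $c_*=c_*(D,\beta,c_0)>0$ with the following property. For $L\ge B$, define*
$$\delta_n(L)=L^{\frac D{2\beta+D}}\Big(\frac{\log^4n}{n}\Big)^{\frac\beta{2\beta+D}},\qquad\Delta(L)=\inf_{g\in\mathcal H(\beta,c_*L)}\|f_0-g\|_\infty .$$
*If $\|f_0\|_\infty\le c_*B$, then*
$$\mathbb E\,\Pi_{\beta,L,\epsilon}\Big(\|f-f_0\|_\infty>C\big(\delta_n(L)+\Delta(L)+\epsilon\big)\ \Big|\ Y\Big)\le n^{-2}.$$
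*The constant $C$ also depends on $c_0$, but not on $L$.*

The proof is in Appendix C. If $f_0$ is $\beta$-Hölder, $B$ and $L$ are large enough constants, and $\epsilon\le\delta_n(L)$, the rate is $(\log^4n/n)^{\beta/(2\beta+D)}$.

Because the theorem is uniform in $L$, tuning $L$ by the method of Lepski (1991) adapts to every smaller smoothness. Let $L_j=2^jB$ for $0\le j\le J=\lceil\beta\log_2n\rceil$, and let $P_j$ be the posterior of $\Pi_{\beta,L_j,1/n}$. Fix $C_0\ge6C$, with $C$ from Theorem 9. Call $j$ *admissible* if
$$(P_j\otimes P_i)\big(\|f-\tilde f\|_\infty>C_0\delta_n(L_i)\big)\le2/n\quad\text{for all }j\le i\le J.$$
Let $\hat\jmath$ be the smallest admissible index, or $J$ if there is none.

**Corollary 10 (Adaptive rate).** *Under the hypotheses of Theorem 9, let $[f_0]_{\beta_0}<\infty$ for an unknown $\beta_0\in(0,\beta]$. There is a constant $C'$, independent of $n$, such that for large $n$, with probability at least $1-(J+1)/n$,*
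$$P_{\hat\jmath}\Big(\|f-f_0\|_\infty>C'(\log^4n/n)^{\frac{\beta_0}{2\beta_0+D}}\Big)\le3/n.$$

*Proof.* Let $r=(\log^4n/n)^{1/(2\beta_0+D)}$. Extend $f_0$ to a $\beta_0$-Hölder function on $\mathbb R^D$ and convolve it with a smooth kernel of order $\lceil\beta\rceil$ and bandwidth $r$. This gives $g$ with $\|f_0-g\|_\infty=O(r^{\beta_0})$ and $[g]_\beta=O(r^{\beta_0-\beta})$.

For any constant $a$, we have $\delta_n(ar^{\beta_0-\beta})=a^{D/(2\beta+D)}r^{\beta_0}$. Taking $a$ large gives an index $j^*\le J$ with $\Delta(L_{j^*})\le\delta_n(L_{j^*})=O(r^{\beta_0})$. The inequality $\Delta(L_i)\le\delta_n(L_i)$ persists for $i\ge j^*$.

By Theorem 9 and Markov's inequality, with the stated probability, $P_i(\|f-f_0\|_\infty>3C\delta_n(L_i))\le1/n$ for all $i\ge j^*$. On this event $j^*$ is admissible, so $\hat\jmath$ is admissible and $\hat\jmath\le j^*$. The admissibility condition with $i=j^*$ and the triangle inequality finish the proof. ∎

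## 5 Conclusion and Discussion

We have shown that deep network posteriors are uniformly accurate at near-minimax rates when the prior is supported on approximately smooth networks. Several points delimit this result.

**Tightness.** The minimax sup-norm rate on a $d$-dimensional cube is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone, 1982). Corollary 8 matches it exactly for $\beta=1$. Our other bounds lose powers of $\log n$ through the depth of the repair. Constants may grow exponentially with $D$.

**Role of the restriction.** We do not know whether the unrestricted prior of Section 2.3 contracts in the supremum norm. The restriction alone does not imply our rates. Let $\delta=n^{-\beta/(2\beta+D)}$. Give mass $\exp(-n\delta^2)$ to $f_0$ and the rest to $f_0+g$, where $g$ is a Hölder bump with $\langle g,g\rangle=n\delta^2$ and height of order $\delta^{2\beta/(2\beta+D)}$. This prior meets the usual prior mass and entropy conditions, yet its posterior concentrates on $f_0+g$.

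**Comparison with least squares.** The analysis of least squares must control the noise uniformly over a Hölder ball. Lemma 3 averages over the prior, and we only need to sort networks by their coarse shape. This is why our theorems need no relation between $\beta$ and $D$.

**Adaptation, noise and computation.** Corollary 10 is an empirical Bayes result, and we have not proved adaptation under a hierarchical prior on $L$. Lemma 3 uses Gaussian noise of known variance. We make no claim about the cost of sampling from these posteriors.

## Appendix A. Proofs for Local Repair

### A.1 Proof of Proposition 5

We may assume that $\pi(\mathcal A)>0$.

**Step 1: A neighbourhood of the block.** Let $U$ be the set of $k$-layer blocks whose parameters are all within $\delta\le1$ of those of the repairing block. Run a block in $U$ and the repairing block from the same state. States and inputs are bounded by one, and both $\sigma$ and $\mathrm{sort}$ are 1-Lipschitz. The distance $d_t$ between the states after $t$ layers therefore satisfies $d_t\le C(d_{t-1}+\delta)$. After enlarging $C$, the outputs differ by at most $C^k\delta$. Take $\delta=C^{-k}\eta\epsilon/2$.

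A parameter with density $p$ falls within $\delta$ of a prescribed bounded value with probability at least $c\delta$. A uniform row of the $\ell^1$ ball falls within $\delta$ of a prescribed point of that ball with probability at least $(\delta/2)^{w+D}$, as one sees by shrinking the ball towards the point. Since $\epsilon\ge1/n$, the probability $p_U$ that $k$ independent layers lie in $U$ satisfies
$$p_U\ge\exp\{-Ck(k+\log n)\}.$$

**Step 2: The extended networks.** Let $\omega$ consist of a network computing some $f_\omega\in\mathcal A$ together with a block in $U$. Let $f'_\omega$ be the function computed by their concatenation. Then $\|f'_\omega-(1-\eta)\mathcal Rf_\omega\|_\infty\le\eta\epsilon$, so $f'_\omega\in\mathcal F$ by Lemma 2. Also $\|f'_\omega-\mathcal Rf_\omega\|_\infty\le2\eta B$. All functions involved are bounded by $B$, so
$$\langle f_\omega-f'_\omega,\ f'_{\tilde\omega}-f_0\rangle\ge G-8n\eta B^2=G-1.\tag{3}$$

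**Step 3: Comparison.** Let $\mu$ be the product of $\pi$ restricted to $\mathcal A$ and the law of a block conditioned on $U$. Appending $k$ independent layers to a draw from $\pi$ gives a law bounded by $2^k\pi$, because the depth is geometric. The image of $\mu$ under concatenation is thus bounded by $2^kp_U^{-1}\pi$, and it is carried by $\mathcal F$. Hence
$$\Pi(\mathcal A\mid Y)=\frac{\int_{\mathcal A}\Lambda_{f-f_0}(\xi)\,d\pi}{\int_{\mathcal F}\Lambda_{f-f_0}(\xi)\,d\pi}\le\frac{2^k}{p_U}\cdot\frac{\int\Lambda_{f_\omega-f_0}(\xi)\,d\mu}{\int\Lambda_{f'_\omega-f_0}(\xi)\,d\mu}.$$
Lemma 3 and (3) complete the proof. ∎

### A.2 Computing with Layers

In architecture (1), a coordinate can store a number from a bounded interval through an affine map onto $[0,1]$. One layer can copy stored numbers. It can also store an affine function of them and of $x$, or the positive part of such a function. Maxima and minima then take two layers, since $\max(a,b)=a+(b-a)_+$. When the ranges and coefficients are bounded, so are the parameters.

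The first layer of each block below reads only $x$ and the first incoming coordinate, which stores $f(x)$. The same block therefore works for every network that computes $f$.

## Appendix B. Proof of Theorem 6

**Step 1: Reduce to a grid.** Let $s_0=n^{-1/\beta}$. Choose a grid of $n^{O(1)}$ points such that every $x\in\mathcal X$ has a grid point $z$ with $|x-z|\le s_0$. By (2), $\rho_n(z)\le\rho_n(x)+1/n$. For $f\in\mathcal F$, the values of $f-f_0$ at $x$ and $z$ differ by at most $2L/n+2\epsilon$. Since $1/n\le\epsilon$, it suffices to control the error on the grid.

Fix a grid point $z$. Put $M=C_1(\rho_n(z)+\epsilon)$, where $C_1\ge18L$ will be chosen last, and let
$$\mathcal A_z=\{f\in\mathcal F:f(z)-f_0(z)>M\}.$$
We may assume $M\le2B$, since otherwise this set is empty. Negative errors are handled symmetrically, with maxima and minima exchanged.

**Step 2: Cut the network with a cone.** If $\beta=1$, let $\varphi(s)=s$ and $m=0$. Otherwise let $\lambda=(1-\kappa/2)^{-1}$ and $m=\lceil\log n/(\beta\log\lambda)\rceil$, and let $\varphi$ interpolate $s^\beta$ linearly at the points $0,\lambda^{-m},\dots,\lambda^{-1},1$. In both cases $\varphi$ is concave and increasing, $\varphi(0)=0$, and
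$$(1-\kappa/2)s^\beta-1/n\le\varphi(s)\le s^\beta\quad\text{on }[0,1].$$
The lower bound follows by comparing $\varphi(s)$ with its value at the preceding knot. Define
$$\psi(x)=f_0(z)+M/2+L\varphi(|x-z|),\qquad\mathcal Rf=\min(f,\psi).$$

Since $\varphi$ is subadditive, $\psi\in\mathcal H(\beta,L)$. If $g\in\mathcal H(\beta,L)$ is within $\epsilon$ of $f$, then $\min(g,\psi)\in\mathcal H(\beta,L)$ is within $\epsilon$ of $\mathcal Rf$. Also $\psi\ge-B$. Thus $\mathcal Rf\in\mathcal F$. The bound on $[f_0]_\beta$ and the inequality $L/n\le M/6$ give
$$\psi(x)-f_0(x)\ge M/3+\tfrac12\kappa L|x-z|^\beta.\tag{4}$$

**Step 3: Bound the depth.** In architecture (1), $|x-z|$ is a maximum of $2D$ affine functions and takes $O(1)$ layers. For $\beta<1$, concavity gives $\varphi(s)=\sum_{j=0}^ma_j\sigma(\lambda^js)$ with $a_j\ge0$ and $\sum_ja_j=1$. Since $\sigma(\lambda^{j+1}s)=\sigma(\lambda\sigma(\lambda^js))$, this sum can be accumulated in $O(m)$ layers. So $(1-\eta)\mathcal Rf$ is computed exactly by $k=O(m+1)$ layers with bounded parameters.

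For $\Pi_L^{\rm Lip}$, the function $(\psi+B)/(2B)$ is the maximum of $2D$ functions of the form $\text{constant}\pm\frac L{2B}[x]_j$. Each corresponds to an allowed row. The first pair of coordinates carries $f$ while the second accumulates this maximum. One more layer takes the minimum of the two. A last layer moves it to the first coordinate and applies $u\mapsto(1-\eta)u+\eta/2$. Clipping commutes with maxima and minima, so it does not change the result.

In all cases $k(k+\log n)\le C\ell_n$, with $C$ independent of $C_1$.

**Step 4: Sort the networks.** Partition $\mathcal X$ into cells as follows. The set $\{|x-z|\le s_0\}$ is one cell. Each shell $\{2^js_0<|x-z|\le2^{j+1}s_0\}$, $j\ge0$, is cut into $O(1)$ cells of diameter at most $(\kappa/4)^{1/\beta}2^js_0$. There are $O(\log n)$ cells in total.

For $f\in\mathcal A_z$, record the cells in which $f>\psi$ at some point. This splits $\mathcal A_z$ into $n^{O(1)}$ measurable classes.

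Let $f$ and $\tilde f$ belong to the same class. We claim that
$$(f-\mathcal Rf)(\mathcal R\tilde f-f_0)\ge0\quad\text{on }\mathcal X.\tag{5}$$
The first factor is nonnegative. If it is positive at $x$, then $\tilde f(y)>\psi(y)$ for some $y$ in the cell of $x$. The oscillation of $\tilde f-f_0$ on this cell is at most $2L(\text{diameter})^\beta+2\epsilon$. This is at most $6L\epsilon\le M/3$ for the central cell, and at most $\frac12\kappa L|y-z|^\beta+M/3$ for any other cell. By (4) at $y$, we get $\tilde f(x)>f_0(x)$. Since also $\psi(x)>f_0(x)$, the second factor is positive.

**Step 5: Bound the gain.** By (2), there is $r$ with $r^\beta\le2\rho_n(z)$ and $N(z,r)\ge\ell_n/(4\rho_n(z)^2)$. For $|x-z|\le r$ and every $f\in\mathcal A_z$,
$$f(x)-\psi(x)\ge M/2-2Lr^\beta-2\epsilon\ge M/4.$$
At these points $f-\mathcal Rf\ge M/4$ and $\mathcal R\tilde f-f_0=\psi-f_0\ge M/3$. Together with (5), this shows that each class has
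$$G\ge N(z,r)M^2/12\ge C_1^2\ell_n/48.$$

Apply Proposition 5 and sum over grid points, signs and classes. The total is at most $\exp\{(C-C_1^2/48)\ell_n\}$, which is at most $n^{-2}$ for large $C_1$. ∎

## Appendix C. Proofs for Higher Smoothness

For $\beta>1$, the class $\mathcal H(\beta,L)$ is not closed under minima. We instead blend the network with a polynomial. For $z\in\mathcal X$ and $s>0$, let
$$\zeta(x)=(s^2+\|x-z\|_2^2)^{1/2},\qquad\chi(x)=\tfrac12\big(s/\zeta(x)\big)^{2m},\qquad m=\lceil\beta+(D+1)/2\rceil.$$
The function $\zeta^{-2m}$ is smooth and homogeneous in $(s,x-z)$. Consequently,
$$|\partial^\nu\chi|\le C\chi\,\zeta^{-|\nu|}\quad\text{for }|\nu|\le q+1.\tag{6}$$

### C.1 Supporting Lemmas

**Lemma 11 (Interpolation).** *For $v\in C^q(\mathcal X)$, $r\in(0,1]$ and $|\nu|\le q$,*
$$\|\partial^\nu v\|_\infty\le C(D,\beta)\,r^{-|\nu|}\big(\|v\|_\infty+r^\beta[v]_\beta\big).$$

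*Proof.* Take a subcube of side $r$ containing $x$. On this subcube, the Taylor polynomial of $v$ at $x$ is bounded by $\|v\|_\infty+Cr^\beta[v]_\beta$. Rescale and use the equivalence of norms on polynomials of degree at most $q$. ∎

**Lemma 12 (Blending).** *There is $\tau=\tau(D,\beta)>0$ with the following property. If $[v]_\beta\le L$ and $|\partial^\nu v|\le\tau L\zeta^{\beta-|\nu|}$ on $\mathcal X$ for all $|\nu|\le q$, then $[(1-\chi)v]_\beta\le L$.*

*Proof.* Fix $\nu$ with $|\nu|=q$. By Leibniz's rule, $\partial^\nu((1-\chi)v)=(1-\chi)\partial^\nu v-E$, where $E$ collects the terms in which $\chi$ is differentiated. These terms involve derivatives of $v$ of order less than $q$, and $E=0$ if $q=0$. By (6) and the hypothesis,
$$|E|\le C\tau L\chi\zeta^\alpha,\qquad|\nabla E|\le C\tau L\chi\zeta^{\alpha-1}.$$

Take $x\ne y$, ordered so that $\chi(x)\ge\chi(y)$, and put $t=|x-y|$. The increment of $\partial^\nu((1-\chi)v)$ between these points is at most
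$$(1-\chi(x))Lt^\alpha+|\chi(x)-\chi(y)|\,|\partial^\nu v(y)|+|E(x)-E(y)|.\tag{7}$$

Suppose first that $t\le\zeta(x)/(2\sqrt D)$. Along the segment from $x$ to $y$, both $\zeta$ and $\chi$ are comparable to their values at $x$. By the mean value theorem, the last two terms of (7) total at most $C\tau L\chi(x)\zeta(x)^{\alpha-1}t\le C\tau L\chi(x)t^\alpha$.

Otherwise $\zeta(x)$ and $\zeta(y)$ are both at most $Ct$. The bounds on $|E|$ and $|\partial^\nu v|$, together with $\chi(y)\le\chi(x)$, give the same estimate.

If $C\tau\le1$, then (7) is at most $Lt^\alpha$ in both cases. ∎

**Lemma 13 (Depth of a blend).** *Let $1/n\le s\le K$ for a constant $K$. Let $P$ be a polynomial of degree at most $q$ with coefficients bounded by $n^{O(1)}$. If the map $\mathcal Rf=f-\chi(f-P)$ sends $\mathcal A$ into $\mathcal F$, then it is a repair of depth $O(\log^2n)$ in architecture (1).*

*Proof.* We use the squaring construction of Yarotsky (2017). With the tent map $\theta(t)=2\sigma(t)-4\sigma(t-\frac12)$,
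$$t^2=t-\sum_{j\ge1}4^{-j}\theta^{\circ j}(t)\quad\text{on }[0,1].$$
Truncate the series and use $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$. This multiplies numbers in $[-1,1]$ to any inverse polynomial accuracy, with $O(\log n)$ layers and a fixed number of coordinates. Numbers of polynomial size are stored after division by a power of two, and $O(\log n)$ doublings undo the scaling. All parameters remain bounded.

Evaluating $P$ and $\zeta^2$ takes $O(1)$ multiplications, one monomial at a time. To compute $s^2/\zeta^2$, put $y=\zeta^2/(K^2+D)\in[cn^{-2},1]$ and iterate
$$(a,b)\mapsto(a(1+b),\,b^2)\quad\text{from}\quad\big(s^2/(K^2+D),\ 1-y\big).$$
After $j$ steps, $a=(s^2/\zeta^2)\big(1-(1-y)^{2^j}\big)$. So $O(\log n)$ steps give any inverse polynomial accuracy. The exact iterates lie in $[0,1]^2$, so each step amplifies earlier errors by at most a constant factor. The total amplification is polynomial in $n$ and is absorbed by the accuracy of the multiplications.

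A further $O(1)$ multiplications give $\chi$ and then $(1-\eta)\mathcal Rf$ to accuracy $\eta\epsilon/2$. In total there are $O(\log n)$ multiplications. The number of values stored at any time is an absolute constant. ∎

### C.2 Proof of Theorem 9

We will choose a large $K$, then a small $\gamma$, then a small $c_*$, and finally a large $C_1\ge1/c_*$. The first three depend only on $D,\beta,c_0$. No generic constant depends on $C_1$ or $L$.

**Step 1: Fix the size of the error.** Consider $M=2^jC_1(\delta_n(L)+\Delta(L)+\epsilon)$ with $j\ge0$ and $M<2B$. There are $O(\log n)$ such values. For each, let
$$\mathcal A_M=\{f\in\mathcal F:M<\|f-f_0\|_\infty\le2M\},\qquad r=(M/2L)^{1/\beta}\le1.$$
The definition of $\delta_n(L)$ gives, for $C_1\ge2$,
$$nr^DM^2\ge C_1^2\log^4n.\tag{8}$$
Since $M<2B$, a large $C_1$ makes $r$ an arbitrarily large multiple of $(\log^2n/n)^{1/D}$. In particular, $r\ge1/n$ and $L\le Bn^\beta$.

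If $M<B/8$, choose $g_0\in\mathcal H(\beta,c_*L)$ within $\Delta(L)+\epsilon$ of $f_0$. If $M\ge B/8$, choose $g_0=0$. In both cases $\|f_0-g_0\|_\infty\le8c_*M$ and $\epsilon\le c_*M$.

For $f\in\mathcal A_M$, let $g\in\mathcal H(\beta,L)$ be within $\epsilon$ of $f$. Then $\|g-g_0\|_\infty\le3M$ and $[g-g_0]_\beta\le2L$. Lemma 11 gives
$$\|\partial^\nu(g-g_0)\|_\infty\le CLr^{\beta-|\nu|}\quad\text{for }|\nu|\le q.\tag{9}$$
Consequently, the error $e=f-f_0$ satisfies
$$|e(x)-e(y)|\le CM(|x-y|/r)^{\min(\beta,1)}+18c_*M.\tag{10}$$

**Step 2: Construct the repair.** Fix $z\in\mathcal X$ and take $s=Kr$. Let $P$ be the Taylor polynomial of $g_0$ at $z$ of degree $q$, and define $\mathcal Rf=f-\chi(f-P)$.

The function $v=g-P$ has $[v]_\beta\le L$. By (9), Taylor's theorem and $r\le\zeta/K$,
$$|\partial^\nu v|\le C(K^{-\alpha}+c_*)L\zeta^{\beta-|\nu|}.$$
Fix $K$ so that $CK^{-\alpha}\le\tau/2$, and require $Cc_*\le\tau/2$. From now on, constants may depend on $K$. By Lemma 12, $P+(1-\chi)v$ belongs to $\mathcal H(\beta,L)$. It differs from $\mathcal Rf$ by $(1-\chi)(f-g)$, which is bounded by $\epsilon$.

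It remains to check the output bound. The function $h=f_0-P$ satisfies
$$|h|\le Cc_*M(\zeta/r)^\beta,\tag{11}$$
so $\chi|h|\le M$ for small $c_*$. If $M<B/8$, then $|\mathcal Rf-f_0|\le|e|+\chi|h|\le3M$, and hence $|\mathcal Rf|\le B$. If $M\ge B/8$, then $P=0$ and $|\mathcal Rf|\le|f|\le B$. Thus $\mathcal R$ maps $\mathcal A_M$ into $\mathcal F$.

By Lemma 11 with radius one, the coefficients of $P$ are at most $CL=n^{O(1)}$. By Lemma 13, $\mathcal R$ is a repair of depth $O(\log^2n)$.

**Step 3: Sort the networks.** By (10), there is a constant $c_1\le D^{-1/2}$ with the following property. For each $f\in\mathcal A_M$, some point $z$ of a fixed grid of mesh $c_1r$ satisfies
$$|e|\ge M/2,\text{ with constant sign, on }\{x:|x-z|\le c_1r\}.\tag{12}$$
Record the first such $z$ and the sign.

Next take a net of $\{x:\zeta(x)<s/\gamma\}$ whose mesh is a small constant multiple of $r$. It has $O(1)$ points. Record the integer part of $e/(\gamma M)$ at each of them. If the mesh and $c_*$ are small enough in terms of $\gamma$, then (10) shows that two errors with the same record satisfy
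$$|e-\tilde e|\le3\gamma M\quad\text{on }\{\zeta<s/\gamma\}.\tag{13}$$
These records split $\mathcal A_M$ into at most $Cr^{-D}\le Cn$ measurable classes. On each class we use the repair centred at its point $z$.

**Step 4: Bound the gain.** In this step, constants do not depend on $\gamma$ or $c_*$. Let $f$ and $\tilde f$ belong to one class. Then
$$f-\mathcal Rf=\chi(e+h),\qquad\mathcal R\tilde f-f_0=(1-\chi)\tilde e-\chi h.$$
Using (11), the bounds $|e|,|\tilde e|\le2M$ and $\zeta\ge r$, we obtain
$$(f-\mathcal Rf)(\mathcal R\tilde f-f_0)\ge\chi(1-\chi)e\tilde e-Cc_*M^2\chi\,(\zeta/r)^{2\beta}.\tag{14}$$

For $u\ge s$, the shell $\{2^ju\le\zeta<2^{j+1}u\}$ contains at most $Cn(2^ju)^D$ design points. This follows from Assumption 2, and is trivial for radii above one. Since $2m-2\beta\ge D+1$, summing over $j\ge0$ gives
$$\sum_{i:\,\zeta(x_i)\ge u}\chi(x_i)\big(\zeta(x_i)/r\big)^{2\beta}\le Cnr^D\,s/u.\tag{15}$$

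We now sum (14) over the design.

- On the ball in (12), $\chi(1-\chi)\ge2^{-m-2}$ and $e\tilde e\ge M^2/4$. By Assumption 2, the first term of (14) contributes at least $cnr^DM^2$ there.
- Outside that ball, use $e\tilde e\ge-(e-\tilde e)^2/4$. By (13) and (15) with $u=s$, the points with $\zeta<s/\gamma$ contribute at least $-C\gamma^2nr^DM^2$. By (15) with $u=s/\gamma$, the remaining points contribute at least $-C\gamma nr^DM^2$.
- By (15) with $u=s$, the second term of (14) contributes at least $-Cc_*nr^DM^2$.

For small $\gamma$ and $c_*$, each class therefore has $G\ge cnr^DM^2/2$. By (8), $G\ge cC_1^2\log^4n/2$.

**Step 5: Sum the bounds.** Proposition 5 bounds the expected posterior mass of each class by $\exp\{(C-cC_1^2/2)\log^4n\}$. There are $O(n\log n)$ classes over all values of $M$. For large $C_1$, the sum is at most $n^{-2}$. ∎
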